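\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\lmin}{\lambda^{\min}}
\newcommand{\lmax}{\lambda^{\max}}
\newcommand{\mr}{\textsc{MultiRisk}}

\title{\Large A Short Proof of Multiple Risk Control via Sample Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \mr\ algorithm of Joshi, Sun, Hassani and Dobriban calibrates a cascade of score filters on a single dataset. Its main guarantee is that the expected cost of each filter is at most a given budget, and falls short of that budget by only $O(1/n)$.
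We give a short proof based on one observation: if the test point passes the first $j-1$ filters, then adding it to the calibration data does not move their thresholds.
Risk control then follows from the usual one-filter argument, and tightness from one count.
One of the original hypotheses for tightness cannot hold when there are two or more filters, so we prove a lower bound that does not need it and deduce the original statement.
The same method shows that the objective is near-optimal, at the improved rate $O(n^{-1/2})$ and without empirical process theory.
\end{abstract}

\section{Introduction}

The outputs of generative models are often screened by several filters in order of priority. Each filter compares a score with a threshold, and the first one to fire triggers an intervention, such as an abstention. Interventions are costly, so each filter is given a budget for its expected cost.

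\citet{joshi2025} propose \mr\ for choosing all the thresholds from one calibration set. The difficulty in analyzing it is that the loss of a filter depends on the earlier thresholds, which treat calibration and test points asymmetrically. Their proof interlaces the empirical thresholds with symmetric ones at shifted budgets. For tightness, it then reverses the resulting inequalities in an induction with three indices.

In this paper, we show that the earlier thresholds need not be approximated. A filter incurs a loss only if the test point reaches it. On that event, the earlier thresholds are \emph{equal} to those obtained by running the algorithm on the calibration and test points together, and the latter are symmetric.

Our contributions are the following:
\begin{itemize}
\item We prove the risk control and tightness theorem for \mr\ from the definitions (Theorem~\ref{thm:main}). The proof also shows that the auxiliary thresholds of the algorithm can be omitted (Remark~\ref{rem:plain}).
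\item Our lower bound has hypotheses that can be met for any number of filters. Its constant is at most the original one, except in one range of cost ratios, where we show that the original constant fails under these hypotheses (Proposition~\ref{prop:const}).
\item We recover the companion theorem on the objective with a better rate and fewer assumptions (Theorem~\ref{thm:obj}).
\end{itemize}

\section{Problem formulation}

\textbf{Notation.} We write $[r]=\{1,\dots,r\}$ and $N=n+1$. Observations $1,\dots,n$ are used for calibration, and observation $N$ is the test point. Statements about random quantities are meant almost surely.

\textbf{Scores, costs, and losses.} Observation $i$ has real scores $S_1^{(i)},\dots,S_m^{(i)}$ and non-negative costs $V_1^{(i)},\dots,V_{m+1}^{(i)}$. The threshold $\lambda_j$ ranges over a compact interval $\Lambda_j=[\lmin_j,\lmax_j]$. For $j\in[m]$, the constraint loss is
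\[
L_j^{(i)}(\lambda)=V_j^{(i)}\,I\bigl(S_\ell^{(i)}\le\lambda_\ell\text{ for all }\ell<j,\ \ S_j^{(i)}>\lambda_j\bigr).
\]
The objective loss is $L_{m+1}^{(i)}(\lambda)=V_{m+1}^{(i)}I(S_\ell^{(i)}\le\lambda_\ell\text{ for all }\ell\le m)$. We omit the superscript for a generic observation.

\textbf{Goals.} Given budgets $\beta_1,\dots,\beta_m\ge0$, the population problem is
\begin{equation}\label{eq:opt}
\min_{\lambda\in\Lambda_1\times\dots\times\Lambda_m}\E L_{m+1}(\lambda)
\quad\text{subject to}\quad \E L_j(\lambda)\le\beta_j\ \text{ for all }j\in[m].
\end{equation}
The algorithm receives the calibration data, together with a lower bound $v_j$ and an upper bound $M_j$ on each constraint cost $V_j$. These are $V_j^{\min}$ and $V_j^{\max}$ in \citet{joshi2025}.

\section{Related work}

The algorithm and the guarantees that we reprove are due to \citet{joshi2025}, and we know of no other proof of them. We keep one of their ideas: the number of scores between two thresholds is bounded by a difference of budgets divided by the smallest cost. \citet{angelopoulos2024} introduce conformal risk control for one threshold, and our upper bound ends with their argument. \citet{aldirawi2026} give refined lower bounds for one threshold.

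Cutting a sample successively at order statistics of different scores goes back to the tolerance regions of \citet{wald1943}, \citet{tukey1947} and \citet{fraser1951}. \citet{li2026} use a recursion of this kind for sequential conformal prediction, and \citet{yang2026} study coverage when each stage is calibrated on the survivors of earlier stages. These works concern coverage, which corresponds to unit costs. Here the costs are random, and each filter is calibrated behind auxiliary thresholds that differ from the deployed ones.

The principle that a point satisfying the learned constraints leaves the solution unchanged is standard in scenario optimization and sample compression. \citet{romao2023} apply it to cascades of programs, and \citet{calafiore2026} formulates it for exchangeable data. \citet{angelopoulos2026} and \citet{joshi2026} control non-monotone risks by comparing with an algorithm run on all $n+1$ points, and pay a stability term for the discrepancy. Lemma~\ref{lem:key} is an instance of the scenario principle, and shows that no such term is needed for \mr\ to control its risks.

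\section{Algorithms}

\subsection{\mr}

For $j\in[m+1]$, the \emph{pool} of observations that pass the first $j-1$ filters is
\[
P_j(\lambda)=\{i\in[N]:S_\ell^{(i)}\le\lambda_\ell\text{ for all }\ell<j\}.
\]
It depends only on $\lambda_1,\dots,\lambda_{j-1}$, and $P_1(\lambda)=[N]$. For $j\in[m]$, $P\subseteq[N]$ and $b\in\mathbb R$, set
\[
W_j(P,x)=\sum_{i\in P}V_j^{(i)}I(S_j^{(i)}>x),\qquad
T_j(P,b)=\min\{x\in\Lambda_j: W_j(P,x)\le b\ \text{ or }\ x=\lmax_j\}.
\]
The function $W_j(P,\cdot)$ is a non-increasing, right-continuous step function. Its left limit $W_j(P,x^-)$ is the same sum with $\ge$ in place of $>$. Thus $\tau=T_j(P,b)$ is an endpoint of $\Lambda_j$ or the score of a member of $P$, and
\begin{equation}\label{eq:cross}
W_j(P,\tau)\le b\ \text{ if }\tau<\lmax_j,\qquad\qquad W_j(P,\tau^-)>b\ \text{ if }\tau>\lmin_j.
\end{equation}

By recursion on $j$, define for all integers $k\ge0$
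\begin{equation}\label{eq:alg}
\hl_j^k=T_j\bigl(P_j(\hl^{k+1})\setminus\{N\},\,b_j^k\bigr),\qquad b_j^k=N\beta_j-M_j-k(M_j-v_j).
\end{equation}
\mr\ returns $\hl=\hl^0$, which requires only the entries with $k\le m-j$. This is Algorithm~2 of \citet{joshi2025} with the empirical risks multiplied by $N$; our $\hl_j^k$ is their $\hl_j^{(2k+2)}$.

\subsection{The augmented run}

For the analysis, we run the same recursion, with the same $b_j^k$, but keep the test point:
\[
t_j^k=T_j\bigl(P_j(t^{k+1}),\,b_j^k\bigr).
\]
Each $t_j^k$ is a symmetric function of the $N$ observations. Enlarging $P$ or lowering $b$ can only raise $T_j(P,b)$, so induction on $j$ gives
\begin{equation}\label{eq:mono}
\hl_j^k\le\hl_j^{k+1},\qquad t_j^k\le t_j^{k+1},\qquad \hl_j^k\le t_j^k.
\end{equation}

\section{Theoretical guarantees}

We state the results first; the conditions are listed in the subsections that use them. When the $v_j$ are positive, let $\rho_j=M_j/v_j$ and define the integers
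\[
c_1=0,\qquad c_{j+1}=c_j+\lceil\rho_j(1+c_j)\rceil-1.
\]
The constants of \citet{joshi2025}, with $h_j$ standing for their $h_j(2)$, are
\[
A_j=2M_j-v_j+h_j,\qquad h_j=M_j\sum_{\ell<j}\frac{2(M_\ell-v_\ell)+M_\ell+h_\ell}{v_\ell}.
\]

\begin{theorem}[Risk control and tightness]\label{thm:main}
Let $\hl$ be the output of \mr, and let $j\in[m]$.
\begin{enumerate}
\item Under Conditions~\ref{c:exch}--\ref{c:feas}, we have $\E L_j^{(N)}(\hl)\le\beta_j$.
\item Under Conditions~\ref{c:exch}--\ref{c:pos}, we have
\[
\E L_j^{(N)}(\hl)\ge\beta_j\,\PP(\hl_j>\lmin_j)-\frac{(j+c_j)M_j}{n+1}.
\]
\item Under Conditions~\ref{c:exch}--\ref{c:floor}, we have $\E L_j^{(N)}(\hl)\ge\beta_j-A_j/(n+1)$.
\end{enumerate}
\end{theorem}

Parts 1 and 3 are the main theorem of \citet{joshi2025}. As explained below, their Condition~\ref{c:floor} cannot hold for $m\ge2$, so the substance of the lower bound is in part 2. The probability there accounts for budgets too large to be spent at any admissible threshold. It equals one under a simple condition on the budgets (Remark~\ref{rem:active}). The constants in parts 2 and 3 compare as follows.

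\begin{proposition}[Comparing the constants]\label{prop:const}
If $\rho_1\notin(1,4/3)$, then $(j+c_j)M_j\le A_j$ for all $j$. For every $\rho_1\in(1,4/3)$, there is an i.i.d.\ example with $m=2$ that satisfies Conditions~\ref{c:exch}--\ref{c:pos} and has $\hl_j>\lmin_j$ for both $j$, but in which $\E L_2^{(N)}(\hl)<\beta_2-A_2/(n+1)$.
\end{proposition}

The proof is in Appendix~\ref{app:const}. For costs in $[1/2,1]$, our first three constants are $1,3,7$, while $A_1,A_2,A_3$ are $1.5,5.5,17.5$. When $v_\ell=M_\ell$ for all $\ell$, ours is $jM_j$, while $A_j=2^{j-1}M_j$.

The last result concerns the objective. Here $\lambda^*$ is the minimizer of \eqref{eq:opt} constructed in Section~\ref{sec:obj}, and $\gamma_j=\beta_j-\E L_j(\lambda^*)\ge0$ is its slack in constraint $j$.

\begin{theorem}[Near-optimal objective]\label{thm:obj}
Under Conditions~\ref{c:exch}--\ref{c:feas}, \ref{c:pos} and \ref{c:obj},
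\[
\E L_{m+1}^{(N)}(\hl)\le\E L_{m+1}(\lambda^*)+O(n^{-1/2}).
\]
If every $\gamma_j$ is positive, the error term is $O(e^{-an})$ for some $a>0$.
\end{theorem}

\subsection{Upper bounds on the constraint risks}\label{sec:ub}

\subsubsection{Conditions}

These are the conditions of \citet[Section 5.1.1]{joshi2025}.

\begin{condition}[Exchangeability]\label{c:exch}
The $N$ observations are exchangeable.
\end{condition}

\begin{condition}[Bounded costs]\label{c:bdd}
For $j\in[m]$, we have $0\le v_j\le V_j\le M_j<\infty$.
\end{condition}

\begin{condition}[Feasibility]\label{c:feas}
For $j\in[m]$, we have $L_j(\lmax)\le\beta_j$.
\end{condition}

\subsubsection{Upper bound result}

Both bounds rest on the following deterministic fact, proved in Appendix~\ref{app:key}. Its reason is that a point contributes no cost at thresholds at or above its own score.

\begin{lemma}[A test point does not move the filters that it passes]\label{lem:key}
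Let $j\in[m]$, and suppose that $N\in P_j(\hl)$. Then for all $k\ge0$,
\[
\text{\rm(a)}\ \ t_\ell^k=\hl_\ell^k\ \text{ for all }\ell<j,\qquad\qquad
\text{\rm(b)}\ \ t_j^k\le\max\{\hl_j^k,\,S_j^{(N)}\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $P=P_j(t^1)$ and $u=T_j(P,N\beta_j)$. If $N\in P_j(\hl)$, then $N\in P$ by \eqref{eq:mono}, and Lemma~\ref{lem:key}(a) gives
\[
\hl_j=T_j(P\setminus\{N\},\,N\beta_j-M_j)\ge u,
\]
where the inequality holds because restoring the test point adds at most $M_j$ to $W_j$. If $N\notin P_j(\hl)$, the loss is zero. In both cases,
\[
L_j^{(N)}(\hl)\le V_j^{(N)}I(N\in P,\ S_j^{(N)}>u).
\]
Since $t^1$ and $u$ are symmetric, exchangeability shows that the right side has mean $\E W_j(P,u)/N$. Finally, $W_j(P,u)\le N\beta_j$. This follows from \eqref{eq:cross} if $u<\lmax_j$, and otherwise from $P\subseteq P_j(\lmax)$ and Condition~\ref{c:feas}.
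\end{proof}

\subsection{Lower bounds on the constraint risks}\label{sec:lb}

\subsubsection{Conditions}

\begin{condition}[No ties]\label{c:ties}
For $j\in[m]$, the scores $S_j^{(1)},\dots,S_j^{(N)}$ are distinct, and none is an endpoint of $\Lambda_j$.
\end{condition}

\citet{joshi2025} state this as continuity of the scores, from which their proof infers distinctness. The inference is valid for independent observations. Under exchangeability alone, distinctness must be read as part of the hypothesis, because the lower bound is false otherwise (Appendix~\ref{app:orig}).

\begin{condition}[Positive costs]\label{c:pos}
For $j\in[m]$, we have $v_j>0$.
\end{condition}

The original theorem has two further hypotheses. One is a strengthened feasibility condition, which we do not need. The other is the following.

\begin{condition}[Large loss at the lowest thresholds]\label{c:floor}
For $j\in[m]$, we have $L_j(\lmin)>\beta_j$.
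\end{condition}

For $j=1$ this forces $S_1>\lmin_1$, and for $j=2$ it forces $S_1\le\lmin_1$. This is why part 2 of Theorem~\ref{thm:main} does not assume it.

\subsubsection{Lower bound result}

Filter $j$ is calibrated on a slightly larger pool than the one on which it is deployed. The first lemma below bounds the effect of changing the pool, and the second bounds the difference between the two pools. They are proved in Appendices~\ref{app:pool} and \ref{app:count}.

\begin{lemma}[Changing the pool]\label{lem:pool}
Assume Condition~\ref{c:bdd}. Let $P,Q\subseteq[N]$, and suppose that $\tau=T_j(P,b)>\lmin_j$. Then
\begin{equation}\label{eq:spent}
W_j(Q,\tau^-)>b-M_j|P\setminus Q|,
\end{equation}
and for every $x<\tau$,
\begin{equation}\label{eq:between}
v_j\,\bigl|\{i\in Q:x<S_j^{(i)}<\tau\}\bigr|<W_j(Q,x)-b+M_j|P\setminus Q|.
\end{equation}
\end{lemma}

\begin{lemma}[Consecutive pools are close]\label{lem:count}
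Under Conditions~\ref{c:bdd}, \ref{c:ties} and \ref{c:pos}, we have $|P_j(t^{k+1})\setminus P_j(t^k)|\le c_j$ for all $j\in[m]$ and $k\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $Q=\{i\in[N]:S_\ell^{(i)}<t_\ell^0\text{ for all }\ell<j\}$. If $N\in Q$, then $N\in P_j(\hl)$. Indeed, if the test point were first caught by filter $\ell<j$, Lemma~\ref{lem:key}(b) would give $t_\ell^0\le S_\ell^{(N)}$. Also, $S_j^{(N)}\ge t_j^0$ implies $S_j^{(N)}>\hl_j$, because $t_j^0\ge\hl_j$ by \eqref{eq:mono} and $S_j^{(N)}\ne\hl_j$ by Condition~\ref{c:ties}. Hence
\[
L_j^{(N)}(\hl)\ge V_j^{(N)}I(N\in Q,\ S_j^{(N)}\ge t_j^0).
\]
By exchangeability, the right side has mean $\E W_j(Q,(t_j^0)^-)/N$.

At most one observation lies exactly on each threshold, so $|P_j(t^0)\setminus Q|\le j-1$. Lemma~\ref{lem:count} then gives $|P_j(t^1)\setminus Q|\le c_j+j-1$. On the event $\hl_j>\lmin_j$ we have $t_j^0>\lmin_j$, and \eqref{eq:spent} yields
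\[
W_j(Q,(t_j^0)^-)>b_j^0-(c_j+j-1)M_j=N\beta_j-(j+c_j)M_j.
\]
Off this event the left side is non-negative. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
We use Condition~\ref{c:floor} only for the given $j$. It forces every observation to pass the first $j-1$ filters at all admissible thresholds, so stage $j$ is a one-filter problem. It also gives $W_j([n],\lmin_j)>N\beta_j-M_j$ and, with Condition~\ref{c:feas}, $\lmin_j<\lmax_j$. Hence $\hl_j>\lmin_j$. Part 2 for one filter bounds the risk below by $\beta_j-M_j/N$, and $M_j\le A_j$.
\end{proof}

\begin{remark}[When the probability in part 2 equals one]\label{rem:active}
Suppose that each $S_\ell$ lies in the interior of $\Lambda_\ell$, and that $\sum_\ell\beta_\ell/v_\ell<1$. By \eqref{eq:cross} and \eqref{eq:mono}, at the thresholds $\hl^1$ filter $\ell$ catches at most $N\beta_\ell/v_\ell$ calibration points. So more than $N\beta_j/v_j-1$ of them reach filter $j$. Their total cost exceeds $N\beta_j-v_j\ge b_j^0$, and therefore $\hl_j>\lmin_j$.
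\end{remark}

\begin{remark}[The auxiliary thresholds can be omitted]\label{rem:plain}
Replace every $b_j^k$ in \eqref{eq:alg} by $b_j^0$. The algorithm then applies conformal risk control to each filter in turn, on the surviving calibration points. Lemma~\ref{lem:key} and the proofs of parts 1 and 2 are unchanged. Since the pools no longer depend on $k$, Lemma~\ref{lem:count} and Condition~\ref{c:pos} are not needed, and part 2 holds with $c_j=0$.
\end{remark}

\subsection{Near-optimality of the objective}\label{sec:obj}

Successively for $j\in[m]$, let $\lambda_j^*$ be the least $x\in\Lambda_j$ with $\E L_j(\lambda_1^*,\dots,\lambda_{j-1}^*,x)\le\beta_j$. It exists by right-continuity and Condition~\ref{c:feas}. Since $L_j$ is non-decreasing in the first $j-1$ thresholds, induction shows that every feasible $\lambda$ has $\lambda_j\ge\lambda_j^*$ for all $j$. The objective is non-decreasing, so $\lambda^*$ solves \eqref{eq:opt}.

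\begin{condition}[Regularity for the objective]\label{c:obj}
The observations are i.i.d., and $V_{m+1}\le M_{m+1}<\infty$. For each $j\in[m]$, either $S_j$ has no atoms or $\gamma_j>0$.
\end{condition}

The conditions of \citet[Section 5.3.1]{joshi2025} imply this one. Their continuous scores have Lipschitz distribution functions, and their non-degeneracy condition gives $\gamma_j>0$ for each discrete score. Theorem~\ref{thm:obj} therefore implies both of their rates: $(\log n/n)^{1/(2\nu^m)}$ under a reverse H\"older condition with exponent $\nu\ge1$, and $\exp(-n^{0.99})$ for discrete scores.

The proof, in Appendix~\ref{app:obj}, repeats the count of Lemma~\ref{lem:count} with $\lambda^*$ in place of $t^k$. It uses concentration only at the fixed point $\lambda^*$.

\section{Conclusion}

Whenever a filter of \mr\ can incur a loss, the thresholds before it coincide with symmetric functions of the data. This reduces multiple risk control to the case of one filter, and leaves only a count of pool differences for tightness and near-optimality. It would be interesting to determine the best lower-bound constant for general $j$ and general cost ratios.

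\appendix

\section{Comparing with the original analysis}\label{app:orig}

\textbf{Ties.} Take $m=1$, $\Lambda_1=[0,1]$, $v_1=M_1=1$ and $\beta_1=1/2$, and let all $N$ scores equal a single uniform random variable. The observations are exchangeable, the score is continuous, and Conditions~\ref{c:feas} and \ref{c:floor} hold. However, $\hl_1$ equals the common score, so the risk is zero for every $n$. Thus continuous marginals alone do not give tightness.

\textbf{The sandwich lemma.} The proof of the sandwich lemma in \citet[Section 5.1.2]{joshi2025} uses $L_j^{(N)}\ge v_j$. When $v_j>0$, this fails at thresholds where the filter does not fire. With the parameters above, $n=1$ and independent uniform scores, the lemma would equate the empirical threshold $S_1^{(1)}$ with the symmetric threshold $\min\{S_1^{(1)},S_1^{(2)}\}$. Part 1 of Theorem~\ref{thm:main} shows that \mr\ nevertheless controls the risks for every valid choice of the $v_j$.

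\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We use induction on $j$. For $j=1$, claim (a) is empty.

First, (a) implies (b). By (a), $t_j^k$ is computed from $P=P_j(t^{k+1})$, and $\hl_j^k$ from $P\setminus\{N\}$. Let $x=\max\{\hl_j^k,S_j^{(N)}\}$. If $x\ge\lmax_j$, there is nothing to prove. Otherwise \eqref{eq:cross} gives $W_j(P,x)=W_j(P\setminus\{N\},x)\le b_j^k$, so $t_j^k\le x$.

Next, if the test point also passes filter $j$, then $S_j^{(N)}\le\hl_j^0\le\hl_j^k$ for all $k$. So (b) and \eqref{eq:mono} give $t_j^k=\hl_j^k$, which proves (a) for $j+1$.\qed

\subsection{Proof of Lemma~\ref{lem:pool}}\label{app:pool}

By \eqref{eq:cross}, $W_j(P,\tau^-)>b$. Replacing $P$ by $Q$ loses at most $M_j$ for each member of $P\setminus Q$, which proves \eqref{eq:spent}. The left side of \eqref{eq:between} is at most $W_j(Q,x)-W_j(Q,\tau^-)$, so \eqref{eq:between} follows.\qed

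\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

We use induction on $j$, for all $k$ at once. For $j=1$, both pools are $[N]$. For the step, let $Q=P_j(t^{k+1})$. A member of $P_{j+1}(t^{k+1})\setminus P_{j+1}(t^k)$ lies either in $Q\setminus P_j(t^k)$, which has at most $c_j$ elements, or in
\[
J=\{i\in Q:t_j^k<S_j^{(i)}\le t_j^{k+1}\}.
\]
Suppose that $J$ is nonempty. Then $\lmin_j\le t_j^k<t_j^{k+1}\le\lmax_j$, so $W_j(Q,t_j^k)\le b_j^k$ by \eqref{eq:cross}. Apply \eqref{eq:between} with $P=P_j(t^{k+2})$, $\tau=t_j^{k+1}$ and $x=t_j^k$. At most one score equals $\tau$, and $|P\setminus Q|\le c_j$, so
\[
v_j(|J|-1)<b_j^k-b_j^{k+1}+M_jc_j=M_j(1+c_j)-v_j.
\]
Thus $|J|<\rho_j(1+c_j)$, which also holds if $J$ is empty. As $|J|$ is an integer, $c_j+|J|\le c_{j+1}$.\qed

\subsection{Proof of Proposition~\ref{prop:const}}\label{app:const}

\textit{Comparison.} Let $e_j=c_j+j-1$ and $H_j=h_j/M_j$. Since $A_j\ge(1+H_j)M_j$, it suffices to show that $e_j\le H_j$. We have $e_1=H_1=0$ and
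\[
e_{j+1}-e_j=\lceil\rho_j(1+c_j)\rceil,\qquad H_{j+1}-H_j=\rho_jH_j+3\rho_j-2.
\]
The first step requires $\lceil\rho_1\rceil\le3\rho_1-2$, which holds for $\rho_1=1$ and for $\rho_1\ge4/3$. For $j\ge2$, the inductive hypothesis gives $1+c_j\le e_j\le H_j$. Hence $e_{j+1}-e_j\le\rho_jH_j+1\le H_{j+1}-H_j$.

\textit{Example.} Let $S_1=S_2$ be uniform on $\Lambda_1=\Lambda_2=[0,1]$, and let $V_1=V_2=1$. Use the cost bounds $M_1=M_2=v_2=1$ and $v_1=1/\rho_1$, so that $A_2=3\rho_1-1$. Choose an integer $r$ with $4\le r\le n/2$ and a real $\theta\in(3\rho_1-3,1)$, and set $N\beta_1=r$ and $N\beta_2=r+\theta$.

Let $s_1>\dots>s_n$ be the calibration scores. The budgets $b_1^0$, $b_1^1$ and $b_2^0$ allow $r-1$, $r-2$ and $r-1$ exceedances, respectively. Hence $\hl_1^0=s_r$, $\hl_1^1=s_{r-1}$ and $\hl_2^0=s_{2r-2}$. The rank of the test score is uniform, so
\[
\E L_2^{(N)}(\hl)=\PP(s_{2r-2}<S_1^{(N)}\le s_r)=\frac{r-2}{N}=\beta_2-\frac{2+\theta}{N}.
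\]
Since $2+\theta>A_2$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:obj}}\label{app:obj}

For $j\in[m+1]$, let $D_j=|P_j(t^{m+1-j})\setminus P_j(\lambda^*)|$, so that $D_1=0$. By \eqref{eq:mono} and exchangeability,
\begin{equation}\label{eq:excess}
\E L_{m+1}^{(N)}(\hl)-\E L_{m+1}(\lambda^*)\le M_{m+1}\PP\bigl(N\in P_{m+1}(t^0)\setminus P_{m+1}(\lambda^*)\bigr)=\frac{M_{m+1}\E D_{m+1}}{N}.
\end{equation}
For $j\in[m]$, let $\tau_j=t_j^{m-j}$, and define
\[
J_j=\{i\in P_j(\lambda^*):\lambda_j^*<S_j^{(i)}\le\tau_j\},\qquad
Z_j=\sum_{i=1}^N\bigl(L_j^{(i)}(\lambda^*)-\E L_j(\lambda^*)\bigr)+M_j(m+D_j).
\]
Since $P_j(t^{m-j})\subseteq P_j(t^{m+1-j})$, we have $D_{j+1}\le D_j+|J_j|$. If $J_j$ is nonempty, apply \eqref{eq:between} with $P=P_j(t^{m+1-j})$, $Q=P_j(\lambda^*)$ and $x=\lambda_j^*$. As $b_j^{m-j}\ge N\beta_j-mM_j$, this gives
\begin{equation}\label{eq:J}
0\le v_j\,\bigl|\{i\in J_j:S_j^{(i)}<\tau_j\}\bigr|<Z_j-N\gamma_j.
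\end{equation}

\textit{First claim.} If $S_j$ has no atoms, there are no ties, and \eqref{eq:J} gives $|J_j|\le1+|Z_j|/v_j$. If $\gamma_j>0$, it gives $|J_j|\le N\,I(Z_j>N\gamma_j)\le|Z_j|/\gamma_j$. The sum in $Z_j$ has variance at most $NM_j^2$, so $\E|Z_j|\le M_j(\sqrt N+m+\E D_j)$. By induction, $\E D_{m+1}=O(\sqrt N)$, and \eqref{eq:excess} proves the claim.

\textit{Second claim.} If $D_{m+1}>0$, consider the first $j$ for which $J_j$ is nonempty. Then $D_j=0$, so by \eqref{eq:J} the sum in $Z_j$ exceeds $N\gamma_j-mM_j$. A sum of $N$ independent variables in $[0,M_j]$ exceeds its mean by $y>0$ with probability at most $\exp(-2y^2/(NM_j^2))$ \citep{hoeffding1963}. If every $\gamma_j$ is positive, a union bound therefore gives $\E D_{m+1}/N\le\PP(D_{m+1}>0)=O(e^{-an})$ for some $a>0$, and \eqref{eq:excess} again applies.\qed

\end{document}
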